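\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Multiple Threshold Schemes for Overlapping Committees Under the Weak Secure Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Liu and Kang studied the sharing of independent secrets by threshold schemes when each secret only has to be protected individually. We ask how far their schemes can be improved when many overlapping groups are served together. Every $k$-subset of $N$ participants is a committee that owns $m$ secrets. All secrets are independent, any $t$ members of a committee can decode its secrets, and each secret is hidden from every set containing fewer than $t$ of those members.

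For $m\ge t$ we prove that separate coding has the optimal information ratio. This follows from a bound on the total share size that holds for arbitrary committees and thresholds. For $m<t$, joint coding saves a factor that tends to $t/m$ as $N/k$ grows.

We construct linear schemes whose information ratio is a piecewise linear function of $m$ with three pieces. The two outer pieces are optimal among all schemes, linear or not, for all parameters. The middle piece has no counterpart for a single committee. Our main result is that it too is optimal among all schemes whenever $t\le3$ or $N\ge5000kt^4$. The same schemes have the optimal randomness ratio for all parameters.
\end{abstract}

\section{Introduction}

In a threshold scheme, any $t$ shares determine a secret and fewer shares are independent of it \cite{shamir}. The two usual measures of its cost are the length of a share and the amount of randomness used by the dealer.

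With several secrets there are two notions of security. The strong secure condition hides from a set of participants the whole collection of secrets that it is not entitled to. The weak secure condition hides each of them separately. Under the weak condition one secret can mask another, and $t$ secrets can be shared at the price of one \cite{kgh}. Lower bounds under individual security were given in \cite{hrs} and, for multilevel diversity coding, in \cite{gtly}.

Wu, Liu and Kang \cite{wlk} studied both costs for independent secrets shared within one group. For $m$ secrets of threshold $t$, they found the optimal information ratio $\max(1,m/t)$ and the optimal randomness ratio $\max(t-m,0)$. For several thresholds, their threshold-product-bound shows that the thresholds can be treated separately if each threshold $t$ has at least $t$ secrets.

A participant may belong to many groups. The introduction of \cite{wlk} recalls a model for this, due to Jackson, Martin and O'Keefe \cite{jmo93}, in which every $k$-subset of the $N$ participants has its own secret. When the size of a coalition is unrestricted, a share must be at least $\binom{N-t}{k-t}$ times as long as a secret \cite{jmo93}. Matching schemes for $t=2$ were given in \cite{jmo96}, and coalitions of bounded size and the dealer's randomness were treated in \cite{bj,fgmp}. In these works the secrets are keys generated by the dealer, and they may be correlated. For large $N$ the optimal schemes rely on this correlation, because their shares are too short even to store $\binom Nk$ independent secrets.

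In this paper we keep the independence assumption and the weak secure condition of \cite{wlk}, and give $m$ secrets to every $k$-subset, which we call a committee. Running the optimal scheme of \cite{wlk} in each committee gives the information ratio $\binom{N-1}{k-1}\max(1,m/t)$. We want to know how much of this a joint scheme can save. We are not aware of earlier work that determines this for $1<t<k<N$ and large $N$.

The answer is described by two points,
\begin{equation}\label{points}
\begin{aligned}
D_0&=\binom{N-t}{k-t}, & M_0&=t\binom{N-t}{k-t}+\binom{N-t}{k-t+1},\\
D_1&=\binom{N-1}{k-1}, & M_1&=t\binom Nk .
\end{aligned}
\end{equation}
Let $M=m\binom Nk$ be the total number of secrets. The optimal information ratio is $D_0$ for $M\le M_0$, and it is $MD_1/M_1$ for $M\ge M_1$. In between, the segment from $(M_0,D_0)$ to $(M_1,D_1)$ is achievable, and we prove that it is optimal when $t\le3$ or $N\ge5000kt^4$. For example, if every triple of $N\ge5$ participants has one secret of threshold two, the optimal information ratio is exactly
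\[
\frac{(N+1)(N-1)(N-2)}{4N+2}.
\]
Here separate coding gives $\binom{N-1}2$, and the lower bound of \cite{jmo93} is $N-2$.

Two new converse results are behind this. The committee-bound extends the threshold-product-bound to arbitrary overlapping committees. Its proof develops the use of Han's inequality by Roche, Yeung and Hau \cite{ryh}. The interpolation-bound, which is our main result, applies the committee-bound after $t-1,t,t+1,\dots$ shares have been revealed and compares the outcomes.

\section{Problem Formulation}

\subsection{System model}

Fix integers $2\le t\le k\le N$ and $m\ge1$, and put $d=k-t$. Let $\cG$ be the family of $k$-subsets of $[N]=\{1,\dots,N\}$. All random variables take finitely many values. A set used as a subscript denotes a tuple, as in $P_A=(P_i)_{i\in A}$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

\begin{Definition}[Committee Scheme]\label{def:scheme}\normalfont
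An $(N,k,t,m)$ scheme consists of shares $P_1,\dots,P_N$ and mutually independent, non-constant secrets $S_{G,j}$, where $G\in\cG$ and $j\in[m]$. Write $X_G=(S_{G,1},\dots,S_{G,m})$. The scheme must satisfy the first condition below and one of the other two, for every $W\subseteq[N]$.
\begin{enumerate}
\item The decodable condition: $H(X_G|P_W)=0$ whenever $|W\cap G|\ge t$.
\item The strong secure condition: $P_W$ is independent of the tuple $(X_G:|W\cap G|<t)$.
\item The weak secure condition: $P_W$ is independent of $S_{G,j}$ whenever $|W\cap G|<t$ and $j\in[m]$.
\end{enumerate}
\end{Definition}

\begin{Remark}\normalfont
For $k=N$ this is the model of \cite{wlk} with one threshold value. For $k<N$, a forbidden set may contain every participant outside the committee. Several thresholds and irregular committees are considered in Theorem \ref{thm:many}.
\end{Remark}

As in \cite{wlk}, the information ratio, the randomness ratio and their averages are
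\begin{align*}
\sigma&=\frac{\max_iH(P_i)}{\min_{G,j}H(S_{G,j})}, &
\tilde\sigma&=\frac{\frac1N\sum_iH(P_i)}{\frac1M\sum_{G,j}H(S_{G,j})},\\
\tau&=\frac{H(P_{[N]})-H(X_\cG)}{\min_{G,j}H(S_{G,j})}, &
\tilde\tau&=\frac{H(P_{[N]})-H(X_\cG)}{\frac1M\sum_{G,j}H(S_{G,j})}.
\end{align*}
Their infima over all $(N,k,t,m)$ schemes carry the subscript ``opt''.

\subsection{Lower bound}

Since $\sigma\ge\tilde\sigma$ and $\tau\ge\tilde\tau$, we only bound the averages from below. Given a scheme, take one independent copy for each permutation of $[N]$ and each permutation of $[m]$, relabel it accordingly, and concatenate the copies. This preserves the conditions of Definition \ref{def:scheme} and the values of $\tilde\sigma$ and $\tilde\tau$.

In converse proofs for $(N,k,t,m)$ schemes we therefore assume that all joint entropies are invariant under these permutations, and we choose the unit so that every secret has entropy $1$. Write $h_a=H(P_A)$ for $|A|=a$. Then
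\[
\tilde\sigma=h_1,\qquad \tilde\tau=h_N-M,
\]
and the increments $h_a-h_{a-1}$ are non-increasing.

For an ordered list $X_1,\dots,X_L$ and a variable $Y$, call $c_\ell=H(X_\ell|X_1,\dots,X_{\ell-1},Y)$ the \emph{chain weights given $Y$}. They sum to $H(X_{[L]}|Y)$. Since conditioning reduces entropy, the chain rule gives
\begin{equation}\label{chain}
H(X_I|X_{[L]\setminus I},Y)\le\sum_{\ell\in I}c_\ell\le H(X_I|Y)\qquad\text{for all }I\subseteq[L].
\end{equation}
This is the standard device behind inequalities of Shearer type \cite{mt}. We also use Han's inequality \cite{han}, in the form
\begin{equation}\label{han}
\sum_{i\in A}H(P_{A\setminus\{i\}}|Y)\ge(|A|-1)H(P_A|Y).
\end{equation}

\subsection{Linear scheme}

Let $\mathcal V$ be a finite-dimensional vector space over a finite field $\F$, and choose a uniformly random linear functional on $\mathcal V$. Each subspace defines a random variable, namely the restriction of the functional to it. In units of $\log|\F|$, the joint entropy of such variables is the dimension of the sum of their subspaces. We fix the subspaces of the shares first and choose those of the secrets afterwards.

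\begin{Definition}[Block]\normalfont
A block of strength $\lambda$ consists of subspaces $V_i$, $i\in[N]$, and $C_G$, $G\in\cG$, of a space $\mathcal V$. With $V_W=\sum_{i\in W}V_i$, they must satisfy
\begin{enumerate}
\item $C_G\subseteq V_W$ whenever $|W\cap G|\ge t$;
\item $\dim(C_G+V_W)-\dim V_W\ge\lambda$ whenever $|W\cap G|<t$.
\end{enumerate}
\end{Definition}

Relabeling the participants of a block gives a block. A direct sum of blocks is a block, in which the strengths and all dimensions add.

\begin{Lemma}[Choice of Secrets]\label{lem:select}
Suppose that a block of strength $\lambda$ satisfies
\begin{equation}\label{rado}
\dim\sum_{G\in\cF}C_G\ge m\lambda|\cF|\qquad\text{for all }\cF\subseteq\cG,
\end{equation}
and that $|\F|>M\lambda(2^N+1)$. Then the $V_i$ are the shares of a weakly secure linear $(N,k,t,m)$ scheme whose secrets all have dimension $\lambda$.
\end{Lemma}
\begin{IEEEproof}
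For each $(G,j)$ take $\lambda$ vectors in $C_G$ with indeterminate coordinates. They will span $S_{G,j}$, and the decodable condition holds for every choice.

Rado's theorem \cite{rado} states that a finite list of subspaces has linearly independent representatives if every $r$ of them span dimension at least $r$, for all $r$. Apply it to the list in which each $C_G$ occurs $m\lambda$ times. By \eqref{rado}, some minor of order $M\lambda$ of our $M\lambda$ vectors is a nonzero polynomial.

For each $(G,j)$ and each $W$ with $|W\cap G|<t$, the second property of a block shows that some minor of order $\lambda$ of the vectors of $S_{G,j}$, taken in $\mathcal V/V_W$, is a nonzero polynomial. The product of all the chosen minors has degree less than $|\F|$, so it is nonzero at some point. There the secrets are independent and the weak secure condition holds.
\end{IEEEproof}

\section{(Average) Information Ratio}

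\subsection{Strong secure}

For comparison, we note that under the strong secure condition $\sigma_{\rm opt}=\tilde\sigma_{\rm opt}=mD_1$, by a chain argument of a familiar kind \cite{blundo,wlk}. We have $H(P_N)=\sum_{a=1}^NI(P_N;P_a|P_{[a-1]})$. Consider the committees that contain $N$ and whose $t$-th smallest member is $a$. Their secrets are jointly independent of $P_{[a-1]}$, and they become known when either $P_a$ or $P_N$ is added. So the $a$-th term is at least the number of these secrets, and $h_1\ge mD_1$. One Shamir scheme for each secret attains this value.

From now on the weak secure condition is assumed.

\subsection{Weak secure}

\subsubsection{Converse}

The first bound needs neither symmetry nor security.

\begin{Lemma}[Committee-Bound]\label{lem:committee}
Let $P_1,\dots,P_n$, $X_1,\dots,X_L$ and $Y$ be random variables. For $\ell\in[L]$ let $G_\ell\subseteq[n]$ and $1\le t_\ell\le|G_\ell|$, and suppose that $H(X_\ell|P_T,Y)=0$ for every $t_\ell$-subset $T$ of $G_\ell$. Then
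\begin{equation}\label{cb}
\sum_{i=1}^nH(P_i|Y)\ge\sum_{\ell=1}^L\frac{|G_\ell|}{t_\ell}\,H(X_\ell|X_1,\dots,X_{\ell-1},Y).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We apply Han's inequality to every set of shares, conditioned on the secrets that survive the loss of any one share in the set. See Appendix \ref{app:committee}.
\end{IEEEproof}

\begin{Remark}\normalfont
If the secrets are independent, every $G_\ell$ equals $[n]$, and $n$ is the largest threshold, then \eqref{cb} is the threshold-product-bound of \cite{wlk}. For an $(N,k,t,m)$ scheme it gives
\begin{equation}\label{storage}
\tilde\sigma\ge\frac{kM}{tN}=\frac mtD_1=\frac{M}{M_1}D_1.
\end{equation}
\end{Remark}

Security enters only through the next lemma. Its argument is that of \cite{jmo93}; see also \cite{fgmp}.

\begin{Lemma}\label{lem:jmo}
Let $a\ge t-1$, and let $\cF$ be a family of committees of the form $[t-1]\cup B$ with $B\subseteq[N]\setminus[a]$. Then $H(X_\cF|P_{[a]})\ge|\cF|$. In particular, $\tilde\sigma\ge D_0$.
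\end{Lemma}
\begin{IEEEproof}
Let $G=[t-1]\cup B\in\cF$ and $W=[N]\setminus B$. The set $W$ contains $[a]$, has $t-1$ members in $G$, and has at least $t$ members in every other committee of $\cF$. Hence
\[
H(X_G|X_{\cF\setminus\{G\}},P_{[a]})\ge H(X_G|P_W)\ge H(S_{G,1}|P_W)=1,
\]
and the chain rule gives the first claim. Taking $a=t-1$ and the $D_0$ committees that contain $[t]$ gives $h_1\ge h_t-h_{t-1}\ge D_0$.
\end{IEEEproof}

For $k=N$ these two bounds give the optimum $\max(1,m/t)$. For $t<k<N$ they are not sufficient. Our third bound is proved under the condition
\begin{equation}\label{cond}
t\le3,\quad\text{or}\quad t=k,\quad\text{or}\quad N\le k+3,\quad\text{or}\quad N\ge5000\,kt^4.
\end{equation}

\begin{Lemma}[Interpolation-Bound]\label{lem:line}
Suppose that \eqref{cond} holds and that $M=(1-\theta)M_0+\theta M_1$ with $M_0<M<M_1$. Then every $(N,k,t,m)$ scheme satisfies
\[
\tilde\sigma\ge(1-\theta)D_0+\theta D_1.
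\]
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:line}.
\end{IEEEproof}

\begin{Remark}\normalfont
The idea is as follows. Once $j$ shares of a committee have been revealed, \eqref{cb} charges $(k-j)/(t-j)$ for each remaining unit of entropy of its secrets, and this price increases with $j$. After $t-1$ shares have been revealed, Lemma \ref{lem:jmo} forces a certain amount of entropy into the most expensive class. For $t=2$ there is only one other class, and the bound follows. For larger $t$, the rest of the entropy might be concentrated in the cheap classes. We show that it cannot stay cheap as more shares are revealed.
\end{Remark}

\subsubsection{Achievability}

We use one block for each of the points in \eqref{points}.

\begin{Lemma}\label{lem:blocks}
Let $|\F|\ge N$. For $\nu=0,1$ there is a block $\mathcal B_\nu$ of strength $1$ in which every $V_i$ has dimension $D_\nu$, and $\mathcal V=\sum_GC_G$ has dimension $M_\nu$. In both blocks every $C_G$ has dimension $t$.
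\end{Lemma}
\begin{IEEEproof}
Both blocks come from a Vandermonde matrix. See Appendix \ref{app:blocks}.
\end{IEEEproof}

\begin{Remark}\normalfont
The block $\mathcal B_1$ runs the scheme of \cite{kgh,wlk} in each committee. The block $\mathcal B_0$ distributes correlated keys and is only a tool here. For $t=2$ it has the share size of the scheme in \cite{jmo96}. Exterior powers, which we use to describe it, have been used for storage codes in \cite{dw}. The lemma also shows that $M_0\le M_1$.
\end{Remark}

Define
\begin{equation}\label{star}
\sigma^*=\begin{cases}
D_0, & M\le M_0,\\[1mm]
D_0+\dfrac{M-M_0}{M_1-M_0}\,(D_1-D_0), & M_0<M<M_1,\\[3mm]
\dfrac mt\,D_1, & M\ge M_1.
\end{cases}
\end{equation}

\begin{Theorem}\label{thm:main}
For all $(N,k,t,m)$ and every sufficiently large finite field, there is a weakly secure linear scheme with $\sigma=\sigma^*$ and $\tau\le(M_0-M)^+$. Among all weakly secure schemes,
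\[
\sigma_{\rm opt}=\tilde\sigma_{\rm opt}=\sigma^*
\]
holds if $M\le M_0$, if $M\ge M_1$, or if \eqref{cond} is satisfied.
\end{Theorem}
\begin{IEEEproof}
The lower bounds in the three ranges of \eqref{star} are Lemma \ref{lem:jmo}, Lemma \ref{lem:line} and \eqref{storage}.

For the construction, let $(x,y)$ be $(1,0)$, $(1-\theta,\theta)$ and $(0,m/t)$ in these ranges, where $\theta=(M-M_0)/(M_1-M_0)$. Then
\[
x+y\ge1,\qquad xM_0+yM_1=\max(M_0,M),\qquad xD_0+yD_1=\sigma^*.
\]
Choose a positive integer $\lambda$ such that $x\lambda$ and $y\lambda$ are multiples of $N!$. Take the direct sum of $x\lambda$ copies of $\mathcal B_0$ and $y\lambda$ copies of $\mathcal B_1$, using every relabeling of the participants equally often for each type. This is a block of strength $\lambda$. Its shares have dimension $\lambda\sigma^*$ and its whole space has dimension $\lambda\max(M_0,M)$.

To check \eqref{rado}, consider the chain weights of the spaces $C_G$ in $\mathcal B_\nu$, which sum to $M_\nu$. By \eqref{chain}, the average of $\dim\sum_{G\in\cF}C_G$ over all relabelings is at least $|\cF|M_\nu/\binom Nk$. In the direct sum this dimension is therefore at least
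\[
\lambda|\cF|\,(xM_0+yM_1)\Big/\binom Nk\ge m\lambda|\cF|.
\]
Lemma \ref{lem:select} now gives the scheme.
\end{IEEEproof}

\begin{Remark}\label{rem:gap}\normalfont
In the middle range, \eqref{star} can be rewritten as
\[
\sigma^*=\frac mtD_1+(1-\theta)\,\frac{(N-k)(t-1)d}{Nt(d+1)}\,D_0.
\]
The first term is the cost of storing the secrets with no security, so under \eqref{cond} the second is the exact price of weak security. For all parameters we have $\sigma^*\le\frac mtD_1+D_0$ and $D_0\le(k/N)^{t-1}D_1$. Thus, even when \eqref{cond} fails, $\sigma^*$ is within a factor $\min\{2,\,1+\frac tm(k/N)^{t-1}\}$ of the optimum.
\end{Remark}

The same tools apply to several thresholds. We extend Definition \ref{def:scheme} by giving each secret its own committee and its own threshold, which is at least $2$. All secrets remain independent and weakly secure.

\begin{Theorem}\label{thm:many}
\begin{enumerate}
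\item Let $G_1,\dots,G_L\subseteq[N]$ be arbitrary, and let $G_\ell$ own $m_\ell$ secrets of threshold $t_\ell\le|G_\ell|$. If $m_\ell\ge t_\ell$ for all $\ell$, then the minimum of $\sum_iH(P_i)$, divided by the least entropy of a secret, is $\sum_\ell m_\ell|G_\ell|/t_\ell$.
\item Let every $k$-subset own $m_\ell$ secrets of threshold $t_\ell\le k$, for each $\ell\in[K]$. Then
\[
\sum_{\ell}\frac{m_\ell}{t_\ell}\le\frac{\sigma_{\rm opt}}{D_1}\le\sum_{\ell}\frac{m_\ell}{t_\ell}+\sum_{\ell:\,m_\ell<t_\ell}\Big(\frac kN\Big)^{t_\ell-1}.
\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Both lower bounds follow from Lemma \ref{lem:committee}. For the upper bounds, take for each $\ell$ the scheme of Theorem \ref{thm:main}. Its parameters are $(|G_\ell|,|G_\ell|,t_\ell,m_\ell)$ in the first part and $(N,k,t_\ell,m_\ell)$ in the second. Use a common field, repeat the schemes until all secrets have equal length, and combine them independently. The estimates in Remark \ref{rem:gap} finish the second part.
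\end{IEEEproof}

\begin{Remark}\normalfont
Within one group, $K$ different thresholds force an information ratio of at least $K$ \cite{hrs,wlk}. This cost does not accumulate over committees. As $N/k$ grows, the cost per committee tends to the value given by the threshold-product-bound, for every array of thresholds.
\end{Remark}

\section{(Average) Randomness Ratio}

Here no restriction on the parameters is needed.

\begin{Theorem}\label{thm:rand}
Under the weak secure condition, $\tau_{\rm opt}=\tilde\tau_{\rm opt}=(M_0-M)^+$ for all $(N,k,t,m)$.
\end{Theorem}
\begin{IEEEproof}
The upper bound is in Theorem \ref{thm:main}. The converse is a count of the total randomness, as in \cite{fgmp}. For $a\ge t$, the $\binom{N-a}d$ committees $[t-1]\cup B$ with $\min B=a$ are decoded by $P_{[a]}$. Lemma \ref{lem:jmo} gives $h_a-h_{a-1}\ge\binom{N-a}d$. Each earlier increment is at least $h_t-h_{t-1}$, so
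\[
h_N\ge tD_0+\sum_{a=t+1}^N\binom{N-a}d=M_0.
\]
Also $h_N\ge M$, because the shares determine all the secrets.
\end{IEEEproof}

\begin{Remark}\normalfont
Separate coding needs $(t-m)^+\binom Nk$ units of randomness. For fixed $k$ and large $N$, the joint scheme needs none, even with one secret per committee.
\end{Remark}

\section{Conclusions and Future Direction}

\begin{table}[h]
\caption{Optimal ratios under the weak secure condition}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
number of secrets & $\sigma_{\rm opt}$, $\tilde\sigma_{\rm opt}$ & $\tau_{\rm opt}$, $\tilde\tau_{\rm opt}$\\
\hline
$M\le M_0$ & $D_0$ & $M_0-M$\\
\hline
$M_0<M<M_1$ & $(1-\theta)D_0+\theta D_1$, under \eqref{cond} & $0$\\
\hline
$M\ge M_1$ & $mD_1/t$ & $0$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} collects the results. For $k=N$ the middle row is empty, and the other two rows give the single-threshold values of \cite{wlk}.

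We have not determined the information ratio when $4\le t<k$, $k+4\le N<5000kt^4$ and $M_0<M<M_1$ all hold. There we only have the approximation of Remark \ref{rem:gap}. We conjecture that $\sigma^*$ is optimal in that range too. Another open question is the exact value in the second part of Theorem \ref{thm:many} when some $m_\ell<t_\ell$.

\appendices

\section{Proofs for the Converse}

\subsection{Proof of Lemma \ref{lem:committee}}\label{app:committee}

All entropies in this proof are conditioned on $Y$. Let $c_\ell$ be the chain weights of $X_1,\dots,X_L$. For $A\subseteq[n]$ with $|A|=a\ge2$, put $I(A)=\{\ell:|A\cap G_\ell|>t_\ell\}$. The tuple $X_{I(A)}$ is determined by $P_{A\setminus\{i\}}$ for every $i\in A$. Apply \eqref{han} conditioned on this tuple, and then \eqref{chain}, to obtain
\begin{equation}\label{local}
\sum_{i\in A}H(P_{A\setminus\{i\}})-(a-1)H(P_A)\ge H(X_{I(A)})\ge\sum_{\ell\in I(A)}c_\ell.
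\end{equation}
Let $\rho_\ell(A)=\min(|A\cap G_\ell|,t_\ell)/t_\ell$. The expression
\[
\sum_{i\in A}\rho_\ell(A\setminus\{i\})-(a-1)\rho_\ell(A)
=\rho_\ell(A)-\sum_{i\in A}\big(\rho_\ell(A)-\rho_\ell(A\setminus\{i\})\big)
\]
equals $1$ if $\ell\in I(A)$, and $0$ otherwise.

Let $g_a$ be the average of $H(P_A)-\sum_\ell c_\ell\rho_\ell(A)$ over all $a$-subsets $A$. Averaging \eqref{local} gives $ag_{a-1}\ge(a-1)g_a$, and hence $ng_1\ge g_n$. Finally $g_n=H(P_{[n]})-H(X_{[L]})\ge0$. The resulting inequality $ng_1\ge0$ is \eqref{cb}.

\subsection{An estimate for polynomials}

Put $R_b=b(b+1)\cdots(b+t-1)$ and $b_0=576t^4$.

\begin{Lemma}\label{lem:tail}
Every real polynomial $q$ of degree at most $t-2$ satisfies
\[
\sum_{b>b_0}\frac{|q(b)|}{R_b}\le\frac13\sum_{b=1}^{b_0}\frac{|q(b)|}{R_b}.
\]
\end{Lemma}
\begin{IEEEproof}
Let $L=8t^2$, so that $b_0=9L^2$. Let $g(x)=x^{t-2}q(1/x)$, a polynomial of degree at most $t-2$, and let $\mu$ be the maximum of $|g|$ on $[0,1/L]$. For $b\ge L$ we have $b^t\le R_b\le e^{1/16}b^t\le\frac98b^t$. Therefore
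\[
\frac89\cdot\frac{|g(1/b)|}{b^2}\le\frac{|q(b)|}{R_b}\le\frac\mu{b^2},
\]
and the sum over $b>b_0$ is at most $\mu/b_0$.

Markov's inequality \cite{be} states that a polynomial of degree $n$ bounded by $\mu$ on an interval of length $l$ has derivative bounded by $2n^2\mu/l$ there. So $|g'|\le L^2\mu/4$ on $[0,1/L]$, and $|g|\ge\mu/2$ on some subinterval $J=[x,x+2/L^2]$.

The intervals $(\frac1{b+1},\frac1b]$ with $b\ge L$ partition $(0,1/L]$, and their lengths are less than $1/b^2\le1/L^2$. Those with $1/b\in J$ thus cover $(x,x+1/L^2]$, so the sum of $1/b^2$ over these $b$ is at least $1/L^2$. Consequently
\[
\sum_{b\ge1}\frac{|q(b)|}{R_b}\ge\frac89\cdot\frac\mu2\cdot\frac1{L^2}=\frac{4\mu}{b_0}.
\]
The terms with $b>b_0$ contribute at most a quarter of the whole sum, which is the claim.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:line}}\label{app:line}

If $t=k$, then $D_0/M_0=D_1/M_1=1/N$ and the claim is \eqref{storage}. If $N=k$, then $M_0=M_1$ and there is nothing to prove. So assume $d\ge1$ and $U:=N-k\ge1$, and put $s=t-1$.

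\medskip\noindent\emph{Step 1: classes of committees.}
For $A\subseteq[N]$ with $|A|=a\ge s$, let $\cF_j(A)$ be the family of committees with exactly $j$ members in $A$. Define $\cF_{>j}(A)$ in the same way. For $0\le j\le s$ put
\[
n_j(a)=|\cF_j(A)|=\binom aj\binom{N-a}{k-j},\qquad
y_j(a)=H(X_{\cF_j(A)}|X_{\cF_{>j}(A)},P_A).
\]
For $j<s$ define $\zeta_j$ by $y_j(s)=(t-j)\zeta_jn_j(s)$, with $\zeta_j=0$ if $n_j(s)=0$. We claim that
\begin{equation}\label{density}
y_j(a)\le(t-j)\,\zeta_j\,n_j(a)\qquad(j<s\le a\le N).
\end{equation}
We pass from $a$ to $a+1$. If $n_j(a)=0$, then $n_j(a+1)=0$ and the step is trivial. Otherwise, for $i\notin A$ let $\mathcal E(A,i)=\{G\in\cF_j(A):i\notin G\}$. By symmetry,
\[
\xi=H(X_{\mathcal E(A,i)}|X_{\cF_{>j}(A\cup\{i\})},P_A)
\]
does not depend on the choice of the $a$-set $A$ or of $i$.

The family $\cF_{>j}(A\cup\{i\})$ is the union of $\cF_{>j}(A)$ and $\cF_j(A)\setminus\mathcal E(A,i)$. Expand $y_j(a)$ into chain weights, apply the left inequality of \eqref{chain} to $\mathcal E(A,i)$, and sum over $i\notin A$. This gives
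\[
(N-a)\,\xi\le(N-a-k+j)\,y_j(a).
\]
Next let $|A'|=a+1$. For $i\in A'$ we have $\mathcal E(A'\setminus\{i\},i)=\{G\in\cF_j(A'):i\notin G\}$, and conditioning also on $P_i$ can only decrease $\xi$. Expand $y_j(a+1)$ into chain weights, apply the right inequality of \eqref{chain}, and sum over $i\in A'$. This gives
\[
(a+1)\,\xi\ge(a+1-j)\,y_j(a+1).
\]
The two inequalities prove \eqref{density}, because
\begin{equation}\label{ratio}
n_j(a+1)=\frac{a+1}{a+1-j}\cdot\frac{N-a-k+j}{N-a}\,n_j(a).
\end{equation}

\medskip\noindent\emph{Step 2: three inequalities.}
Let $M'=H(X_\cG,P_{[s]})\ge M$ and $E_a=M'-h_a$. The secrets of $\cF_{>s}(A)$ are determined by $P_A$, so
\begin{equation}\label{total}
\sum_{j\le s}y_j(a)=H(X_\cG|P_A)\ge E_a\quad(a\ge s),\qquad\text{with equality for }a=s.
\end{equation}
For $s\le a\le N-d-2$ we claim that
\begin{align}
(N-a)(E_a-E_{a+1})&\ge(d+1)E_a-d\sum_{j<s}(s-j)\zeta_jn_j(a),\label{I1}\\
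E_a-2E_{a+1}+E_{a+2}&\ge\frac{d(d+1)}{(N-a)(N-a-1)}\Big(E_a-\sum_{j<s}(t-j)\zeta_jn_j(a)\Big),\label{I2}\\
E_s-\sum_{j<s}(t-j)\zeta_jn_j(s)&\ge\binom{N-s}{d+1}.\label{I3}
\end{align}

For \eqref{I1}, apply Lemma \ref{lem:committee} to the participants outside $A$, with $Y=P_A$. A committee of $\cF_j(A)$ now has size $k-j$ and threshold $t-j$. List the classes in the order $j=s,s-1,\dots,0$. Then
\[
(N-a)(h_{a+1}-h_a)\ge\sum_{j\le s}\frac{k-j}{t-j}\,y_j(a)
=(d+1)\sum_{j\le s}y_j(a)-d\sum_{j<s}\frac{s-j}{t-j}\,y_j(a),
\]
and \eqref{total} and \eqref{density} give \eqref{I1}.

The left side of \eqref{I2} equals $I(P_i;P_{i'}|P_A)$ for distinct $i,i'\notin A$. Given $P_A$, each of $P_i$ and $P_{i'}$ determines the secrets of all committees in $\cF_s(A)$ that contain both $i$ and $i'$. By \eqref{chain}, the mutual information is at least the sum of the chain weights of these committees in $y_s(a)$. Each committee of $\cF_s(A)$ contains $\binom{d+1}2$ of the $\binom{N-a}2$ pairs. Average over the pairs, and bound $y_s(a)$ from below by \eqref{total} and \eqref{density}. This gives \eqref{I2}.

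The left side of \eqref{I3} equals $y_s(s)$, so \eqref{I3} is Lemma \ref{lem:jmo}.

\medskip\noindent\emph{Step 3: subtracting the extremal solution.}
Put
\[
\omega_a=\binom{N-a}{d+1},\qquad
\phi_a=\sum_{j\le s}(t-j)n_j(a)=\sum_{G\in\cG}\big(t-|G\cap[a]|\big)^+.
\]
The difference $\phi_a-\phi_{a+1}$ counts the committees that contain a given participant outside $[a]$ and have at most $s$ members in $[a]$. Hence
\begin{align*}
(N-a)(\phi_a-\phi_{a+1})&=\sum_{j\le s}(k-j)n_j(a), &
\phi_a-2\phi_{a+1}+\phi_{a+2}&=\binom as\binom{N-a-2}{d-1},\\
(N-a)(\omega_a-\omega_{a+1})&=(d+1)\omega_a, &
\omega_a-2\omega_{a+1}+\omega_{a+2}&=\binom{N-a-2}{d-1}.
\end{align*}
Also $n_s(a)=\binom as\omega_a$. It follows that \eqref{I1}--\eqref{I3} become equalities when $(E_a,\zeta_j)$ is replaced by $(\omega_a,0)$ or by $(\phi_a,1)$. The same is then true for every affine combination of these two solutions.

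Define the real number $\theta'\ge\theta$ by $M'=(1-\theta')M_0+\theta'M_1$, and let $D'=(1-\theta')D_0+\theta'D_1$. Since $D_1\ge D_0$, it suffices to prove $h_1\ge D'$. \emph{Suppose that $h_1<D'$.} Put
\[
u_a=E_a-(1-\theta')\omega_a-\theta'\phi_a,\qquad \eta_j=\zeta_j-\theta'.
\]
Then $(u_a,\eta_j)$ satisfies \eqref{I1}, \eqref{I2}, and \eqref{I3} with right side $0$. For $a\in\{s,t\}$ we have $\omega_a=M_0-aD_0$ and $\phi_a=M_1-aD_1$, so $u_a=aD'-h_a$. As $h_s\le sh_1$ and $h_t-h_s\le h_1$, we get $u_t>u_s>0$.

From now on write $a=s+b$ and $w=U-b$, where $0\le b\le U$. Thus $N-a=w+d+1$ and $(N-a)\omega_{a+1}=w\omega_a$. Define
\[
v_b=\frac{u_a}{\omega_a},\qquad
\alpha_b=\sum_{j<s}(s-j)\eta_j\frac{n_j(a)}{\omega_a},\qquad
\beta_b=\sum_{j<s}\eta_j\frac{n_j(a)}{\omega_a},
\]
and $\gamma_b=w(v_{b+1}-v_b)/d$ for $b<U$. The three inequalities become
\begin{align}
\alpha_b&\ge\gamma_b &&(0\le b\le U-1),\label{J1}\\
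w\gamma_{b+1}&\ge(w+2d+1)\gamma_b-(d+1)(\alpha_b+\beta_b) &&(0\le b\le U-2),\label{J2}\\
\alpha_0+\beta_0&\le v_0.\label{J3}
\end{align}
To see \eqref{J2}, multiply \eqref{I2} by $(N-a)(N-a-1)/\omega_a$ and use $(w+d+1)(w+d)-d(d+1)=w(w+2d+1)$. The result is
\[
w\big[(w-1)(v_{b+2}-v_{b+1})-(w+2d+1)(v_{b+1}-v_b)\big]\ge-d(d+1)(\alpha_b+\beta_b),
\]
which is \eqref{J2} multiplied by $d$. Finally, $d\omega_s\gamma_0=(U+d+1)u_t-Uu_s>(d+1)u_s$, so
\begin{equation}\label{start}
\gamma_0>v_0>0.
\end{equation}

\medskip\noindent\emph{Step 4: a weighted sum of the $\alpha_b$ is negative.}
Let
\[
\pi_b=-(\alpha_b+b\beta_b)=-\sum_{j<s}(a-j)\eta_j\frac{n_j(a)}{\omega_a}.
\]
Since $N-a-k+j=w-(s-j)$, identity \eqref{ratio} gives
\begin{equation}\label{rec}
\pi_{b+1}=(a+1)\Big(\frac{\alpha_b}w-\beta_b\Big)\qquad(0\le b\le U-1).
\end{equation}
By \eqref{J1}, \eqref{J3} and \eqref{start}, we have $\alpha_0>v_0>0$ and $\beta_0<0$. Hence $\pi_1>0$. On the other hand $\pi_U=0$, because $n_j(N-d-1)=0$ for $j<s$.

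With $r=s-j\ge1$ we have
\[
\frac{n_j(a)}{\omega_a}=\binom{s+b}{j}\,w(w-1)\cdots(w-r+1)\,\frac{(d+1)!}{(d+1+r)!}.
\]
Therefore $\alpha_b=(U-b)q(b)$ for a polynomial $q$ of degree at most $s-1=t-2$. Put $f(b)=q(b)/R_b$ for $b\ge1$.

For $b\ge1$, substituting $-\beta_b=(\pi_b+\alpha_b)/b$ in \eqref{rec} gives $\pi_{b+1}=\frac{a+1}b\big(\pi_b+Uq(b)\big)$. Since $R_{b+1}/R_b=(a+1)/b$, this telescopes to
\begin{equation}\label{tele}
\frac{\pi_b}{R_b}=\frac{\pi_1}{R_1}+U\sum_{i=1}^{b-1}f(i)\qquad(1\le b\le U).
\end{equation}
Taking $b=U$, we obtain
\begin{equation}\label{neg}
\sum_{b=1}^{U-1}f(b)<0.
\end{equation}
In particular $U\ge2$. We now contradict \eqref{neg} in each remaining case of \eqref{cond}.

\medskip\noindent\emph{Step 5: the cases $N\le k+3$ and $t\le3$.}
By \eqref{J2}, \eqref{J3} and \eqref{start},
\[
U\gamma_1\ge(U+2d+1)\gamma_0-(d+1)v_0>0.
\]
If $U\ge3$, then \eqref{J2} and $\alpha_1+\beta_1=-\pi_1<0$ also give $\gamma_2>0$. By \eqref{J1} we have $q(1)>0$, and $q(2)>0$ if $U\ge3$. This contradicts \eqref{neg} when $U\le3$. It also does so when $t=2$, since $q$ is then constant.

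Let $t=3$ and $U\ge4$. Then $q$ is affine, so the sum in \eqref{neg} has the sign of $q(\bar b)$, where $\bar b$ is the mean of $1,\dots,U-1$ with weights $1/R_b$. Since $\sum_{b\ge1}1/R_b=\frac14$ and $\sum_{b\ge1}b/R_b=\frac12$, the mean over all positive integers is $2$. Truncation lowers the mean, so $1\le\bar b\le2$. Hence $q(\bar b)>0$, a contradiction.

\medskip\noindent\emph{Step 6: the case $N\ge5000kt^4$.}
Here $U\ge8kb_0\ge(8d+9)b_0$, so
\[
\epsilon:=\frac{d+1}{U-b_0}\le\frac1{8b_0}.
\]
We prove by induction on $c=1,\dots,b_0$ that
\begin{equation}\label{half}
\sum_{b=1}^cf(b)^-\le\frac12\sum_{b=1}^cf(b)^+.
\end{equation}
Assume this for all smaller values of $c$, and let $1\le b\le c$. By \eqref{tele} we have $\pi_b>0$, so
\[
\alpha_b+\beta_b=\frac{(b-1)\alpha_b-\pi_b}b\le\alpha_b^+.
\]
Thus \eqref{J2} gives $\gamma_{b+1}^-\le(1+2\epsilon)\gamma_b^-+\epsilon\alpha_b^+$. We saw in Step 5 that $\gamma_1>0$, and $(1+2\epsilon)^{b_0}<2$. Together with \eqref{J1}, this yields
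\[
\alpha_b^-\le\gamma_b^-\le2\epsilon\sum_{i=1}^{b-1}\alpha_i^+\qquad(1\le b\le c).
\]
Now $\alpha_b=(U-b)R_bf(b)$, and $(U-i)R_i\le2(U-b)R_b$ for $1\le i<b\le b_0$. Hence $f(b)^-\le4\epsilon\sum_{i=1}^{b-1}f(i)^+$. Summing over $b\le c$ and using $4\epsilon b_0\le\frac12$ proves \eqref{half}.

By \eqref{half} with $c=b_0$ and Lemma \ref{lem:tail},
\[
\sum_{b=1}^{b_0}f(b)\ge\frac13\sum_{b=1}^{b_0}|f(b)|\ge\sum_{b>b_0}|f(b)|.
\]
This contradicts \eqref{neg} and completes the proof.

\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}

Fix a $t\times N$ Vandermonde matrix over $\F$ with distinct nodes. Any $t$ of its columns are linearly independent.

For $\mathcal B_1$, let $\mathcal V$ be the direct sum of copies $C_G$ of $\F^t$, one for each committee. Let $V_i$ be spanned by the copies of the $i$-th column in those $C_G$ with $i\in G$. All the claims follow at once.

For $\mathcal B_0$, let $Z\subseteq\F^N$ be the kernel of the matrix. Let $e_1,\dots,e_N$ be the standard basis, and let $\F^A$ be the span of the $e_i$ with $i\in A$. For every $t$-set $T$ we have $\F^N=\F^T\oplus Z$, so $Z$ has a basis of vectors
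\[
z_j^T\in e_j+\F^T,\qquad j\notin T.
\]
If $T\subseteq G$, those with $j\in G\setminus T$ form a basis of $Z\cap\F^G$. Their exterior product $z_G\in\bigwedge^dZ$ is therefore independent of $T$, up to a nonzero scalar. For $d=0$ we take $z_G=1$. Inside $\bigwedge^{d+1}\F^N$ define the subspaces
\[
\mathcal V=\F^N\wedge{\textstyle\bigwedge^d}Z,\qquad
V_i=e_i\wedge{\textstyle\bigwedge^d}Z,\qquad
C_G=\F^G\wedge z_G.
\]
The decomposition $\F^N=\F^T\oplus Z$ gives $\mathcal V\cong(\F^T\otimes\bigwedge^dZ)\oplus\bigwedge^{d+1}Z$. So $\dim\mathcal V=M_0$, and choosing $T\ni i$ shows that $\dim V_i=D_0$.

For every $t$-subset $T$ of $G$ we have $\F^G=\F^T\oplus(Z\cap\F^G)$, and the second summand has zero product with $z_G$. Hence $C_G=\F^T\wedge z_G$. This space has dimension $t$ and is contained in $V_T$.

For fixed $T$, the vectors $z_G$ with $G\supseteq T$ form a basis of $\bigwedge^dZ$. Choosing $T\ni i$ shows that $V_i\subseteq\sum_GC_G$. Since the $V_i$ span $\mathcal V$, so do the $C_G$.

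Finally let $|W\cap G|<t$. Choose a $t$-set $T\subseteq G$ and $i\in T$ with $W\cap G\subseteq T\setminus\{i\}$. Then $B=(G\setminus T)\cup\{i\}$ is disjoint from $W$. The coefficient of $\bigwedge_{j\in B}e_j$ is zero in every vector of $V_W$, while it is $\pm1$ in $e_i\wedge\bigwedge_{j\in G\setminus T}z_j^T\in C_G$. So $C_G\not\subseteq V_W$, and the block has strength $1$.

\begin{thebibliography}{99}
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{kgh} E. D. Karnin, J. W. Greene, and M. E. Hellman, ``On secret sharing systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{hrs} J. Herranz, A. Ruiz, and G. S\'aez, ``New results and applications for multi-secret sharing schemes,'' \emph{Des. Codes Cryptogr.}, vol. 73, 2014.
\bibitem{gtly} T. Guo, C. Tian, T. Liu, and R. W. Yeung, ``Weakly secure symmetric multilevel diversity coding,'' arXiv:2006.05839, 2020.
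\bibitem{wlk} J. Wu, N. Liu, and W. Kang, ``Multiple threshold schemes under the weak secure condition,'' arXiv:2312.05737, 2023.
\bibitem{jmo93} W.-A. Jackson, K. M. Martin, and C. M. O'Keefe, ``Multisecret threshold schemes,'' in \emph{Advances in Cryptology, CRYPTO '93}.
\bibitem{jmo96} W.-A. Jackson, K. M. Martin, and C. M. O'Keefe, ``A construction for multisecret threshold schemes,'' \emph{Des. Codes Cryptogr.}, vol. 9, 1996.
\bibitem{bj} S. G. Barwick and W.-A. Jackson, ``An optimal multisecret threshold scheme construction,'' \emph{Des. Codes Cryptogr.}, vol. 37, 2005.
\bibitem{fgmp} O. Farr\`as, I. Gracia, S. Mart\'in, and C. Padr\'o, ``Linear threshold multisecret sharing schemes,'' \emph{Inf. Process. Lett.}, vol. 112, 2012.
\bibitem{ryh} J. R. Roche, R. W. Yeung, and K. P. Hau, ``Symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{mt} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
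\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, 1978.
\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
\bibitem{blundo} C. Blundo, A. De Santis, G. Di Crescenzo, A. Giorgio Gaggia, and U. Vaccaro, ``Multi-secret sharing schemes,'' in \emph{Advances in Cryptology, CRYPTO '94}.
\bibitem{dw} I. Duursma and H.-P. Wang, ``Multilinear algebra for minimum storage regenerating codes,'' arXiv preprint, 2020.
\bibitem{be} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\end{thebibliography}

\end{document}
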